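# A Short Proof of the Structure Theorem for Degree-restricted MST

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Structure Theorem of Arora and Chang for the Euclidean Degree-restricted MST problem. Given $n$ points in $\mathbb{R}^k$ for fixed $k\ge 2$, a degree bound $d\ge 3$, and $0<\epsilon\le 1$, some spanning tree of degree at most $d$ can be drawn with length within $1+\epsilon$ of the optimum so that it crosses each separator of a suitable recursive tiling $O(\epsilon^{-k}\log^{k+2}n)$ times, and only at portals. This yields an approximation scheme with running time $n^{O(\epsilon^{-k}\log^{k+2}n)}$. In the plane and for fixed $\epsilon$, the exponent is $O(\log^4 n)$, where the original was $O(\log^5 n)$.

The proof uses no patching. We charge each edge a small toll that depends on the tiling, and show by exchanging one edge for another that the cheapest tree under these charges already has few crossings.

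## 1 Introduction

An instance of the *degree-restricted minimum spanning tree problem* (DRMST) consists of $n$ points in $\mathbb{R}^k$, called *nodes*, and an integer $d$. The goal is a shortest spanning tree with maximum degree at most $d$. For $d=2$ this is the salesman path problem, and we consider only $d\ge3$. In the plane the problem is NP-hard for $d=3$ (Papadimitriou and Vazirani [10]) and for $d=4$ (Francke and Hoffmann [5]). For $d\ge5$ some unrestricted planar MST meets the bound (Monma and Suri [9]). Constant-factor approximations, measured against the unrestricted MST, were given by Khuller, Raghavachari and Young [7], Chan [4], Zbarsky [13], and Han, Ismailescu and Kim [6].

Arora [1, 2] and Mitchell [8] found polynomial time approximation schemes for TSP and related geometric problems. Such schemes rest on a *Structure Theorem*, which says that some near-optimum solution has few crossings with a recursive partition of space. Dynamic programming then finds a solution that is at least as good. The usual proof starts from an optimum solution and patches it wherever it has too many crossings.

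Degree bounds make patching hard, because a node with spare degree may be far from the place that needs repair. Arora and Chang [3] overcame this. They proved a Structure Theorem with $O(\log^5 n)$ crossings per separator in the plane and $O(\log^{2k+1}n)$ in $\mathbb{R}^k$, with constants depending on $\epsilon$, and deduced a quasi-polynomial time approximation scheme (QPTAS). Their crossing bound comes from the optimality of the tree, which the first patch destroys. They therefore track what survives of the optimum tree through $O(\log n)$ phases, maintaining four invariants and treating six kinds of crossing edges separately. We know of no other proof of their theorem.

In this paper we prove the theorem, with $O(\epsilon^{-k}\log^{k+2}n)$ crossings, by optimizing *after* the tiling is chosen. The tiling gives each possible edge a *price*: the length of a route through the portals, plus a small toll. For a suitable tiling, the optimum tree has price at most $1+\epsilon$ times its length. We then take the degree-restricted tree of least price and leave it unchanged. If too many of its edges crossed one separator, two nodes with spare degree would be close enough that joining them would let us drop a more expensive edge. The argument is the same in every dimension and relies on no outside results.

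Several ingredients come from earlier work. The tiling, the portals, the choice of separators by averaging, and the form of the dynamic program are from [1, 3]. Following a path of $O(\log n)$ edges down to a node with spare degree, and grouping such paths by scale, is the idea behind the Crossing Lemma of [3]. We pick these paths by subtree size, as in Sleator and Tarjan [12]. The exchange is the familiar cycle property of minimum spanning trees. Sharathkumar and Agarwal [11] used a distance with a quadtree-dependent additive term for bipartite matching. Our contribution is to show that optimality under such prices forces few crossings by itself. The second result of [3], on Red-Blue Separation, is independent of the first and is not treated here.

## 2 Degree-Restricted MST

Throughout, $k\ge2$ is fixed, $d\ge3$, $0<\epsilon\le1$, and there are $n\ge2$ distinct nodes. Constants in $O(\cdot)$ depend only on $k$. A spanning tree is *degree-restricted* if its degrees are at most $d$, and OPT is the least length of such a tree. The *bounding box* is a smallest axis-parallel cube containing the nodes. Its side $L$ satisfies $L\le\mathrm{OPT}$.

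The *size* $W(R)$ of a closed axis-parallel box $R$ is the length of its longest side. A *separator* of $R$ is a cross-section that is perpendicular to a longest side and meets that side in its middle third. It divides $R$ into two *children*. A *$1/3:2/3$-tiling* is obtained by dividing the bounding box recursively, stopping at boxes of size at most $L/n^2$. All boxes in the recursion are *tiles*, and the undivided ones are *cells*. We only use tilings in which no node lies on a separator, so the tiles containing a given node form a chain.

Tilings have two elementary properties.

- By induction, all sides of the children of a tile of size $W$ lie in $[W/3,W]$. In particular, every tile has size at least $L/(3n^2)$.
- Any $k$ successive divisions reduce the size from $W$ to at most $2W/3$, because each side longer than $2W/3$ needs just one cut. So the depth is at most $h=k\lceil 2\log_{3/2}n\rceil$.

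Put
$$g=\lceil 6kh/\epsilon\rceil=O(\log n/\epsilon).$$
Divide each side of a separator into $g$ equal parts. The resulting $m=(g+1)^{k-1}$ grid points, which include the corners of the separator, are its *portals*.

As in [3], the edges of a tree may be drawn as polygonal paths, and the length of the drawing includes the detours. A stretch that runs along a separator is regarded as lying just to one side of it, and only a change of sides is a crossing. A drawing is *$(m,r)$-light* if each separator is crossed at most $r$ times, and only at its portals.

**Theorem 1 (Structure Theorem for DRMST)** *Let $k\ge2$ be fixed, $d\ge3$ and $0<\epsilon\le1$. For any $n\ge 2$ nodes in $\mathbb{R}^k$, there are a $1/3:2/3$-tiling and a degree-restricted spanning tree that has an $(m,r)$-light drawing of length at most $(1+\epsilon)\mathrm{OPT}$, where*
$$m=O\big((\log n/\epsilon)^{k-1}\big),\qquad r=O\big(\epsilon^{-k}\log^{k+2}n\big).$$
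*Moreover, for each tile, at most $r$ edges of the tree have exactly one endpoint in that tile.*

In the plane this gives $m=O(\log n/\epsilon)$ and $r=O(\epsilon^{-2}\log^4n)$. Since $k+2<2k+1$, Theorem 1 contains both the planar Structure Theorem of [3] and its version in $\mathbb{R}^k$ (Theorems 1 and 17 there).

### 2.1 Dynamic Programming Algorithm

We first derive the QPTAS, counting real arithmetic operations at unit cost.

**Corollary 2** *For fixed $k\ge2$, any $d\ge3$ and $0<\epsilon\le1$, a degree-restricted spanning tree of length at most $(1+\epsilon)\mathrm{OPT}$ can be found deterministically in time $n^{O(\epsilon^{-k}\log^{k+2}n)}$.*

**Proof:** Lay a grid of spacing $2L/n^2$ on the bounding box. Each node has at least $n$ grid points within distance $O(L/n^{3/2})$, so we can move the nodes that far to distinct grid points. This changes the length of any spanning tree by $O(L/\sqrt n)$. The change is at most $\epsilon L/8$ unless $n=O(\epsilon^{-2})$, and in that case we try all trees. So it suffices to solve the moved instance to within $1+\epsilon/2$. Apply Theorem 1 to it with $\epsilon/2$, obtaining a tiling and a tree $T$. Each cell now holds at most one node, and we may assume $r\le n$.

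A subproblem consists of:

(a) the set $X\neq\emptyset$ of nodes in some axis-parallel box;

(b) a set $F$ of at most $r$ edges, each with exactly one endpoint in $X$;

(c) a partition $\Pi$ of the endpoints of $F$ that lie in $X$.

A solution is a forest $H$ on $X$ such that each node of $X$ has degree at most $d$ in $H\cup F$, each component of $H$ contains an endpoint of $F$, and the components induce $\Pi$ on these endpoints. When $X$ is the set of all nodes, we ask instead for a degree-restricted spanning tree. There are $n^{O(r)}$ subproblems.

We fill a table in order of increasing $|X|$. If $|X|=1$, we store the edgeless forest whenever it is a solution. Otherwise, we consider all pairs of subproblems $(X',F',\Pi')$ and $(X'',F'',\Pi'')$ with stored solutions $H'$ and $H''$, such that $X',X''$ partition $X$, and $F',F''$ contain the same set $J$ of edges between $X'$ and $X''$. Put
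$$H=H'\cup H''\cup J,\qquad F=(F'\cup F'')\setminus J.$$
If $H$ solves a subproblem $(X,F,\Pi)$, it is a candidate for that subproblem. We store the shortest candidate. The total time is $n^{O(r)}$.

Whether $H$ solves $(X,F,\Pi)$ depends only on the two smaller subproblems, and not on $H'$ and $H''$. Indeed, the degree bounds are inherited, and acyclicity and connectivity can be read from the multigraph whose vertices are the classes of $\Pi'$ and $\Pi''$ and whose edges are $J$.

By the last sentence of Theorem 1, $T$ defines a subproblem on the node set $X$ of each nonempty tile, and the induced forest $T[X]$ solves it. By induction up the tiling, the table holds a solution to this subproblem that is no longer than $T[X]$. At the bounding box we obtain a tree no longer than $T$, and $T$ with straight edges is no longer than its drawing. □

### 2.2 Proof of Structure Theorem

We begin by fixing an arbitrary tiling and saying how edges are drawn and priced.

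**Definition 3 (Route)** *Let $a,b$ be points of a tile $R$. If $R$ is a cell, the only $R$-route from $a$ to $b$ is the segment $ab$. Otherwise an $R$-route from $a$ to $b$ is either*

*(i) an $R'$-route from $a$ to $b$, where $R'$ is a child of $R$ containing both points; or*

*(ii) an $R'$-route from $a$ to a portal $q$ of the separator of $R$, followed by an $R''$-route from $q$ to $b$, where $R',R''$ are the two children in either order.*

**Remark 1** By induction, the set of $R$-routes from $a$ to $b$ is finite and nonempty, and the reverse of an $R$-route is an $R$-route. Each segment of a route is regarded as lying inside the cell that produced it, so crossings occur only in case (ii). Thus an $R$-route crosses only separators of $R$ and its descendants, each at most once and at a portal.

**Definition 4 (Price)** *For distinct nodes $u,v$, let $R(u,v)$ be the smallest tile containing both. The* route *of the edge $uv$ is a fixed shortest $R(u,v)$-route between $u$ and $v$. Its* toll *is $W(R(u,v))/g$, or $0$ if $R(u,v)$ is a cell. Its* price *$c(u,v)$ is the length of its route plus its toll. The price of a tree is the sum of the prices of its edges.*

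We will not need the triangle inequality for prices. We need only that an edge's price is at least its Euclidean length, together with two geometric facts proved at the end of this section:

- Two nodes in a tile of size $W$ have price at most $3kW$ (Lemma 7).
- A cube of side $\rho$ holds only $O((1+\rho/M)^k)$ nodes with pairwise prices at least $M$ (Lemma 8).

Now let $T$ be a degree-restricted spanning tree of **minimum price**, rooted anywhere. Call a node *free* if its degree is less than $d$. A node that is not free has at least $d-1\ge2$ children. Let its *light child* be one with the fewest descendants, breaking ties once and for all.

**Definition 5 (Tail)** *The* tail *of an edge $e$ of $T$ is the downward path that begins with $e$ and continues through light children until it reaches a free node. That node is the* end *of the tail. (If the lower endpoint of $e$ is free, the tail is just $e$.)*

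**Remark 2** Each step to a light child at least halves the size of the subtree, so a tail has at most $\lambda=1+\log_2n$ edges. It follows that a node is the end of at most $\lambda$ tails, since their first edges are among the $\lambda$ edges directly above it.

**Remark 3** If two tails have different ends, the path in $T$ between the ends contains one of the tails entirely. To see this, let $x$ be the lowest common ancestor of the ends. A tail not contained in the path must contain the edge from $x$ to its parent. This cannot hold for both, because tails that share an edge have the same end.

**Lemma 6 (Crossing Lemma for DRMST)** *Let $R$ be a tile of size $W$. Then $T$ has $O(g^k\log^2n)$ edges whose price is at least $W/g$ and whose route meets $R$.*

**Proof:** We may assume $g\le n$, since $T$ has fewer than $n$ edges. For each edge $e$ in question, let $\mu(e)$ be the largest price of an edge on its tail. By Lemma 7,
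$$W/g\le\mu(e)\le 3kL\le 9kn^2W.$$
So these edges fall into $O(\log n)$ classes, each of the form $\{e: M\le\mu(e)<2M\}$ with $M\ge W/g$. Fix a class, and let $Y$ be the set of ends of its tails.

*The nodes of $Y$ have pairwise prices at least $M$.* Let $f,f'\in Y$ be distinct. By Remark 3, the path between them contains an edge of price at least $M$. Replacing that edge by $ff'$ gives a spanning tree, and it is degree-restricted because $f$ and $f'$ are free. Since $T$ has minimum price, $c(f,f')\ge M$.

*The nodes of $Y$ are near $R$.* A tail in the class has at most $\lambda$ edges, each with a route shorter than $2M$, and the first of these routes meets $R$. So its end is within distance $2\lambda M$ of $R$. Since $W\le gM$ and $\lambda\le g$, the set $Y$ lies in a cube of side $W+4\lambda M\le5gM$.

Lemma 8 now gives $|Y|=O(g^k)$. By Remark 2, the class has $O(g^k\lambda)$ edges. Summing over the classes finishes the proof. □

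It remains to choose a tiling under which prices are close to lengths.

**Proof:** (Of Structure Theorem) Let $T_0$ be a degree-restricted spanning tree of length OPT.

**Choosing the tiling.** We build the tiling level by level, and keep a polygonal drawing of $T_0$ in which each segment is assigned to a current tile containing it. Initially all edges are straight and are assigned to the bounding box.

Suppose a tile $R$ of size $W$ is to be divided, and its segments have total length $\ell$. Fix a longest side of $R$ and choose a separator perpendicular to it uniformly from the middle third. A segment of length $s$ is cut with probability at most $3s/W$. Hence some separator cuts at most $3\ell/W$ of the segments of $R$ and avoids all nodes and segment endpoints. Use this separator.

Replace each cut segment $ab$ by $aq$ and $qb$, where $q$ is the portal nearest to the cut point, and record a charge of $W/g$. Each segment of $R$ now lies in one child, to which we assign it. The portal $q$ is within $(k-1)W/(2g)$ of the cut point, so a replacement adds at most $(k-1)W/g$ to the length.

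Let $\Phi$ be the length of the drawing plus all charges so far. Dividing $R$ raises $\Phi$ by at most
$$\frac{3\ell}{W}\cdot\frac{kW}{g}=\frac{3k\ell}{g}.$$
A whole level therefore multiplies $\Phi$ by at most $1+3k/g$, and at the end
$$\Phi\le(1+3k/g)^h\,\mathrm{OPT}\le e^{\epsilon/2}\,\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}.$$

An edge $uv$ of $T_0$ stays straight until it is assigned to $R(u,v)$. If that tile is divided, the edge is cut and is charged its toll. By construction, its final drawing is an $R(u,v)$-route. So under this tiling the price of $T_0$ is at most $\Phi\le(1+\epsilon)\mathrm{OPT}$.

**Choosing the tree.** Let $T$ be a degree-restricted spanning tree of minimum price for this tiling, and draw each edge along its route. The length of the drawing is at most the price of $T$, which is at most the price of $T_0$, and hence at most $(1+\epsilon)\mathrm{OPT}$. By Remark 1, all crossings are at portals and no edge crosses a separator twice.

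Let $R$ be a tile, and let $uv$ be an edge of $T$ that crosses the separator of $R$ or has exactly one endpoint in $R$. In either case its route meets $R$, and $R(u,v)$ is a divided tile containing $R$. Its toll is therefore at least $W(R)/g$. By Lemma 6, the number of such edges is at most $r=O(g^k\log^2n)=O(\epsilon^{-k}\log^{k+2}n)$. □

We close with the two geometric facts. They hold for every tiling.

**Lemma 7** *Two nodes in a tile of size $W$ have price at most $3kW$.*

**Proof:** We first show, by induction up the tiling, that if $b$ is a corner of a tile $R$ and $a\in R$, then some $R$-route from $a$ to $b$ has length at most $\|a-b\|_1$. This is clear for a cell. Otherwise $b$ is a corner of one child of $R$. If $a$ lies in that child, we apply induction. If not, let $q$ be the orthogonal projection of $b$ on the separator. It is a corner of the separator, hence a portal and a corner of both children. Induction in the two children gives a route through $q$ of length at most
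$$\|a-q\|_1+\|q-b\|_1=\|a-b\|_1.$$

Now let $u,v$ be the two nodes. The tile $R(u,v)$ has size at most $W$. If it is a cell, their price is their distance, which is at most $kW$. Otherwise join each of them, within its own child, to the same corner of the separator. This gives $c(u,v)\le2kW+W/g\le3kW$. □

**Lemma 8 (Packing Lemma)** *If a set $Y$ of nodes lies in an axis-parallel cube of side $\rho$ and has pairwise prices at least $M>0$, then $|Y|=O((1+\rho/M)^k)$.*

**Proof:** Put $\sigma=M/(4k)$. If $\sigma\ge L$, Lemma 7 gives $|Y|\le1$. Otherwise descend the tiling and stop at the first boxes of size at most $\sigma$. If a cell is reached sooner, keep dividing it by the same rule, for this count only. The resulting boxes cover the bounding box, have disjoint interiors, and have all sides in $[\sigma/3,\sigma]$.

Two nodes in one such box have price at most $3k\sigma<M$. This is Lemma 7 if the box is a tile. If it is not, the nodes share a cell and their price is their distance. So each box holds at most one node of $Y$. The boxes that meet $Y$ lie in a cube of side $\rho+2\sigma$, and comparing volumes gives $|Y|\le(6+3\rho/\sigma)^k$. □

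## 3 Conclusions

Can the running time be made polynomial? Our argument does not achieve this, because the dynamic program lists polylogarithmically many edges leaving each tile.

The proof needed only one way of changing a feasible solution, namely inserting an edge between two free nodes and deleting another. It would be interesting to know which other geometric problems without a patching lemma can be handled by adding tolls and then optimizing afresh.
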